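\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\word}{\operatorname{word}}
\newcommand{\sort}{\operatorname{sort}}

\begin{document}

\title{A simple proof for the Gr\"obner basis and Markov basis of
Segre-Veronese configuration}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Aoki, Hibi, Ohsugi and Takemura proved that the sorting binomials of a
Segre-Veronese configuration form a reduced Gr\"obner basis and give a minimal
Markov basis. We give a short proof of the whole theorem from the definitions.
Write the factors of a monomial as the rows of an array, in dictionary order,
and read the array column by column. We observe that comparing the resulting
words in dictionary order defines a monomial order. Since the increasing
arrangement of given letters comes first in the dictionary, a sorted monomial
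is the least element of its fiber, and the theorem follows.
\end{abstract}

\section{Introduction}

Suppose that every person in a sample picks the same number of items from a
list, subject to lower and upper bounds on how many may come from certain
blocks of consecutive items. The permitted choices form a Segre-Veronese
configuration. To test independence of the choices by the method of Diaconis
and Sturmfels (1998), one needs moves that connect all samples having the same
total for each item. Aoki {\it et al.}\ (2010) showed that one kind of move is
enough: take two people, sort their items together, and deal the items back
alternately. They showed moreover that these moves form a reduced Gr\"obner
basis. Their theorem extends Theorem 14.2 of Sturmfels (1996) and a result of
Ohsugi and Hibi (2000).

The substance of the theorem is the existence of a monomial order in which
sorting always goes down. Two ways to obtain one are known. The first is due to
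Sturmfels (1996) and is followed by Aoki {\it et al.}\ (2010), Ene and Herzog
(2012) and Herzog {\it et al.}\ (2022). One shows that every sequence of sorting
steps terminates, and then applies a theorem of Reeves and Sturmfels (1993),
which produces an order from termination by linear programming duality. The
second is geometric. Lam and Postnikov (2007, 2012) identify sorted monomials
with the faces of the alcove triangulation, and a convex height function for
this triangulation gives a weight order. See also Haase {\it et al.}\ (2021),
and Sinn and Sj\"oberg (2021) for an explicit quadratic height function.
Ohsugi (2026) uses an explicit weight for a variant of sorting.

In this paper we read the order off the definition of a sorted monomial. A
monomial is sorted when a certain word formed from its indices is weakly
increasing, and we simply compare these words as in a dictionary. Sorted
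monomials are then minimal by definition. What has to be checked is that the
comparison respects multiplication, and this takes one paragraph
(Lemma~\ref{lem:order}). No outside result is used in the proof.

Several ingredients come from earlier work. The word itself is that of Sturmfels
(1996), and numerical statistics of it drive the termination proofs mentioned
above. The count showing that sorting respects the bounds is that of Aoki
{\it et al.}\ (2010). The scheme of ordering the rows of an array, taking the
least array in a fiber, and finding two offending rows in any other array
appears in De Negri (1999) and Lin and Shen (2025). There the arrays are compared
row by row, which leads to different standard monomials. Our contribution is the
observation that comparison column by column is also a monomial order, and that
it is a sorting order. We have not seen this in the literature.

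The paper proceeds as follows. Section 2 shows the idea on two examples and
Section 3 fixes terminology. Section 4 contains the theorem and its complete
proof. In Section 5 we compare the proof with the earlier ones.

\section{Examples of reading by columns}

We take small cases of the two applications in Aoki {\it et al.}\ (2010).

\subsection{The case of genotypes at one locus}

Two individuals who together carry the alleles $1,2,3,4$ can do so in three
ways. We write one row for each individual, with the rows in dictionary order:
\[
\begin{pmatrix}1&3\\2&4\end{pmatrix},\qquad
\begin{pmatrix}1&4\\2&3\end{pmatrix},\qquad
\begin{pmatrix}1&2\\3&4\end{pmatrix}.
\]
Sorting and dealing alternately produces the first array. Read by rows, the
arrays give $1324$, $1423$, $1234$, and the sorted array is neither first nor
last in the dictionary. Read by columns, they give $1234$, $1243$, $1324$, and
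the sorted array is first.

\subsection{The case of examination subjects}

Let each of three examinees take two subjects, at most one from each of the
groups $\{1,2\}$, $\{3,4\}$, $\{5,6\}$. In the following sample we sort rows 1
and 3, and then rows 2 and 3:
\[
\begin{pmatrix}1&3\\2&6\\4&5\end{pmatrix}\longrightarrow
\begin{pmatrix}1&4\\2&6\\3&5\end{pmatrix}\longrightarrow
\begin{pmatrix}1&4\\2&5\\3&6\end{pmatrix}.
\]
The column words $12\underline{43}65$, $1234\underline{65}$, $123456$ decrease in
dictionary order. At each step two letters in the wrong order, underlined here,
tell us which rows to sort.

\section{Markov bases and Gr\"obner bases}

Let $A=\{{\bf a}_1,\dots,{\bf a}_\nu\}\subset\NN^d$, viewed also as a
$d\times\nu$ matrix, and let $K$ be a field. The {\it toric ideal} $I_A$ is the
kernel of
\[
\pi:K[Y]=K[y_1,\dots,y_\nu]\longrightarrow K[q_1,\dots,q_d],\qquad
y_j\longmapsto {\bf q}^{{\bf a}_j}.
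\]
We identify a frequency vector ${\bf x}\in\NN^\nu$ with the monomial
$Y^{\bf x}$. A {\it fiber} consists of all monomials with a given image under
$\pi$, that is, with a given value of $A{\bf x}$. A {\it move} is an integer
vector ${\bf z}$ with $A{\bf z}={\bf 0}$. A binomial
$Y^{\bf x}-Y^{{\bf x}'}\in I_A$ gives the move ${\bf x}-{\bf x}'$. A set of moves
is a {\it Markov basis} if any two elements of a fiber can be joined, without
leaving the fiber, by adding and subtracting moves of the set. It is
{\it minimal} if no proper subset is a Markov basis.

A {\it monomial order} is a total order $\prec$ on monomials such that $1$ is
least and $u\prec v$ implies $uw\prec vw$ for every monomial $w$. The largest
monomial of a nonzero polynomial is its {\it initial monomial}. The initial
monomials of the nonzero elements of $I_A$ generate the {\it initial ideal}. A
finite set ${\cal G}\subset I_A$ is a {\it Gr\"obner basis} if each of these
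monomials is divisible by the initial monomial of an element of ${\cal G}$. It is
{\it reduced} if its elements are monic and the initial monomial of one element
never divides a monomial of another.

\section{Gr\"obner basis from the order of column words}

Fix an integer $\tau\ge2$ and, for $i=1,\dots,M$, integers $0\le c_i\le b_i$ and
$1\le s_i\le r_i\le d$. The {\it Segre-Veronese configuration} is
\[
A=\Bigl\{(f_1,\dots,f_d)\in\NN^d\ \Bigm|\ \sum_{j=1}^d f_j=\tau,\quad
c_i\le\sum_{j=s_i}^{r_i}f_j\le b_i\ \ (1\le i\le M)\Bigr\}.
\]
We encode a vector of $A$ by the weakly increasing string in which the letter $j$
occurs $f_j$ times. Thus $K[Y]$ has a variable $y_\alpha$ for each weakly
increasing string $\alpha=\alpha_1\cdots\alpha_\tau$ having between $c_i$ and
$b_i$ letters in $[s_i,r_i]$ for every $i$, and
$\pi(y_\alpha)=q_{\alpha_1}\cdots q_{\alpha_\tau}$.

Given a monomial $u=y_\alpha y_\beta\cdots y_\delta$, list its factors so that
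$\alpha\le\beta\le\dots\le\delta$ in dictionary order. We call these strings the
{\it rows} of $u$. Reading the array with these rows column by column gives
\[
\word(u)=\alpha_1\beta_1\cdots\delta_1\ \alpha_2\beta_2\cdots\delta_2\ \cdots\
\alpha_\tau\beta_\tau\cdots\delta_\tau .
\]
The monomial $u$ is {\it sorted} if $\word(u)$ is weakly increasing. This is the
usual notion, because any listing of the factors that makes the word weakly
increasing is in dictionary order.

Define $u\prec v$ if $\deg u<\deg v$, or if the degrees are equal and $\word(u)$
precedes $\word(v)$ in dictionary order. The words of the monomials in a fiber are
rearrangements of the same letters, and the weakly increasing arrangement comes
first. Hence
\begin{equation}\label{eq:least}
\text{a sorted monomial is the $\prec$-least element of its fiber.}
\end{equation}

\begin{lemma}\label{lem:order}
The relation $\prec$ is a monomial order.
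\end{lemma}

\noindent{\it Proof.}
Since $\word(u)$ determines $u$, the relation is a total order, and $1$ is least.
Let $N_p(u)$ be the number of rows of $u$ that begin with the string $p$. List the
strings $p$ by length, and those of equal length in dictionary order. We claim
that, for $u\ne v$ of the same degree, $u\prec v$ if and only if the first nonzero
difference $N_p(u)-N_p(v)$ is positive. This proves the lemma, because multiplying
$u$ and $v$ by the same monomial does not change these differences.

By symmetry it suffices to prove ``only if''. Let the words of $u\prec v$ first
differ in column $k$ and row $\ell$. Cut all rows down to their first $k$ letters,
which keeps them in dictionary order, and let $p$ be the $\ell$th cut row of $u$.
The first $k-1$ columns agree, so the differences vanish for strings shorter than
$p$. The first $\ell-1$ cut rows also agree. The remaining cut rows are $\ge p$ in
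$u$, starting with $p$ itself, and are $>p$ in $v$. So the differences vanish for
strings of length $k$ before $p$, and $N_p(u)>N_p(v)$.
\hfill Q.E.D.

\bigskip

Let $\sort(\cdot)$ denote the weakly increasing rearrangement of a string. For a
quadratic monomial $m=y_\alpha y_\beta$ put
\[
m^*=y_{\gamma_1\gamma_3\cdots\gamma_{2\tau-1}}\,
y_{\gamma_2\gamma_4\cdots\gamma_{2\tau}},
\qquad\text{where}\quad
\gamma=\gamma_1\gamma_2\cdots\gamma_{2\tau}=\sort(\alpha\beta).
\]
If $m$ is sorted then $m-m^*=0$, and as usual we discard this binomial.

\begin{theorem}[Aoki {\it et al.}, 2010]\label{thm:main}
The set
\[
{\cal G}=\{\,m-m^*\mid m\text{ is a nonsorted quadratic monomial of }K[Y]\,\}
\]
is the reduced Gr\"obner basis of $I_A$ for some monomial order. The nonsorted
quadratic monomials are squarefree and generate the initial ideal. The moves given
by ${\cal G}$ form a minimal Markov basis.
\end{theorem}

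\noindent{\it Proof.}
We use the order $\prec$. First we check that $m^*$ lies in $K[Y]$. The letters of
$\gamma$ in $[s_i,r_i]$ occupy consecutive positions, and their number $n$
satisfies $2c_i\le n\le 2b_i$. Each factor of $m^*$ therefore receives
$\lfloor n/2\rfloor$ or $\lceil n/2\rceil$ of them, and both numbers lie in
$[c_i,b_i]$. So $m^*$ is a sorted monomial in the fiber of $m$. Thus
${\cal G}\subset I_A$, and by (\ref{eq:least}) the initial monomial of
$m-m^*\in{\cal G}$ is $m$.

Every nonsorted monomial $u$ has a nonsorted quadratic divisor $m$. Indeed, take
two letters of $\word(u)$ that stand in the wrong order. They lie in different
rows, since each row is weakly increasing. Deleting all other rows leaves these
letters in the wrong order.

Now let $u$ be the initial monomial of a nonzero $f\in I_A$. Since $\pi(f)=0$,
another monomial of $f$, necessarily smaller, lies in the fiber of $u$. By
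(\ref{eq:least}), $u$ is not sorted, so it has a nonsorted quadratic divisor. Hence
${\cal G}$ is a Gr\"obner basis and the nonsorted quadratic monomials generate the
initial ideal. They are squarefree because $y_\alpha^2$ is sorted. The basis is
reduced because all its monomials are quadratic and a nonsorted $m$ occurs only in
$m-m^*$.

Finally we consider the moves. From a nonsorted $u$ with $m$ as above, one move
leads to $(u/m)m^*\prec u$. Fibers are finite, so repeating this reaches a sorted
monomial, which is the least element of the fiber by (\ref{eq:least}). Every fiber
is therefore connected. For minimality, note that the two monomials of an element
of ${\cal G}$ have no common variable, since distinct variables have distinct
images under $\pi$. So its move can be added to or subtracted from a quadratic
monomial only if that monomial is one of the two. As a nonsorted $m$ occurs only in
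$m-m^*$, omitting this move disconnects $m$ from $m^*$.
\hfill Q.E.D.

\section{Some discussions}

Compared with the proof of Sturmfels (1996) and Aoki {\it et al.}\ (2010),
Lemma~\ref{lem:order} replaces both the termination argument and the theorem of
Reeves and Sturmfels (Theorem 3.12 in Sturmfels, 1996). Termination of every
sequence of sorting steps is now a consequence of the order. Macaulay's theorem and
the correspondence between Markov bases and generators of $I_A$ are not needed
either.

Compared with the geometric proof, we need neither the alcove triangulation nor the
passage from regular unimodular triangulations to initial ideals. One can also
remove the geometry and keep only the quadratic height function. In our notation it
gives $y_\alpha$ the weight $\sum_J n_J(\alpha)^2$, where $J$ runs over the
intervals of $\{1,\dots,d\}$ and $n_J(\alpha)$ counts the letters of $\alpha$ in
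$J$. One must then prove a convexity inequality for each $J$, show that every
nonsorted pair makes it strict for some $J$, refine the weight to a monomial order,
and invoke separately the uniqueness of the sorted monomial in a fiber. The second
step amounts to a further characterization of sorted pairs, as those whose counts
differ by at most one on every interval. Our proof uses only the definition of a
sorted monomial, and (\ref{eq:least}) gives minimality and uniqueness together in
all degrees.

The order $\prec$ does not depend on the bounds, which enter only in the check that
$m^*$ lies in $K[Y]$. The proof therefore applies unchanged to any set of weakly
increasing strings of length $\tau$ that is closed under sorting of pairs. It also
gives the Gr\"obner basis in Theorem 1.4 of Herzog {\it et al.}\ (2022), where the
strings may have different lengths: pad them on the right to a common length with a
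new letter $d+1$.

\begin{thebibliography}{99}

\bibitem{AHOT}
Aoki, S., Hibi, T., Ohsugi, H.\ and Takemura, A. (2010).
Markov basis and Gr\"obner basis of Segre-Veronese configuration for testing
independence in group-wise selections.
{\it Annals of the Institute of Statistical Mathematics}, {\bf 62}, 299--321.
{\tt arXiv:0704.1074}.

\bibitem{DN}
De Negri, E. (1999).
Toric rings generated by special stable sets of monomials.
{\it Mathematische Nachrichten}, {\bf 203}, 31--45.

\bibitem{DS}
Diaconis, P.\ and Sturmfels, B. (1998).
Algebraic algorithms for sampling from conditional distributions.
{\it The Annals of Statistics}, {\bf 26}, 363--397.

\bibitem{EH}
Ene, V.\ and Herzog, J. (2012).
{\it Gr\"obner Bases in Commutative Algebra}.
American Mathematical Society, Providence, RI.

\bibitem{HPPS}
Haase, C., Paffenholz, A., Piechnik, L.\ C.\ and Santos, F. (2021).
Existence of unimodular triangulations: positive results.
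{\it Memoirs of the American Mathematical Society}, {\bf 270}.
{\tt arXiv:1405.1687}.

\bibitem{HHM}
Herzog, J., Hibi, T.\ and Moradi, S. (2022).
Toric rings arising from vertex cover ideals.
{\tt arXiv:2209.10799}.

\bibitem{LP1}
Lam, T.\ and Postnikov, A. (2007).
Alcoved polytopes I.
{\it Discrete and Computational Geometry}, {\bf 38}, 453--478.

\bibitem{LP2}
Lam, T.\ and Postnikov, A. (2012).
Alcoved polytopes II.
{\tt arXiv:1202.4015}.

\bibitem{LS}
Lin, K.-N.\ and Shen, Y.-H. (2025).
Blowup algebras of $n$-dimensional Ferrers diagrams.
{\tt arXiv:2502.01917}.

\bibitem{O}
Ohsugi, H. (2026).
Quadratic Gr\"obner bases for cut ideals of cycles and ring graphs.
{\tt arXiv:2609.11512}.

\bibitem{OH}
Ohsugi, H.\ and Hibi, T. (2000).
Compressed polytopes, initial ideals and complete multipartite graphs.
{\it Illinois Journal of Mathematics}, {\bf 44}, 391--406.

\bibitem{RS}
Reeves, A.\ and Sturmfels, B. (1993).
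A note on polynomial reduction.
{\it Journal of Symbolic Computation}, {\bf 16}, 273--277.

\bibitem{SS}
Sinn, R.\ and Sj\"oberg, H. (2021).
Do alcoved lattice polytopes have unimodal $h^*$-vector?
{\tt arXiv:2104.15080}.

\bibitem{St}
Sturmfels, B. (1996).
{\it Gr\"obner Bases and Convex Polytopes}.
American Mathematical Society, Providence, RI.

\end{thebibliography}
\end{document}
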